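# Graph-based multi-sample tests with many samples: sharp conditions for the chi-square approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Chen compare $K$ samples through three Mahalanobis statistics $S^W$, $S^B$ and $S^A$, built from the within-sample, between-sample and all edge counts of a similarity graph. They prove chi-square limits for fixed $K$ and a class of sparse graphs. We let $K$ vary with the total sample size $N$ and allow graphs of any density. We give explicit sufficient conditions for the three approximations. For two broad classes of graphs, the condition for $S^A$ and $S^B$ is also necessary when $K\to\infty$. On the graphs covered by Song and Chen's theorem, the approximation for $S^W$ holds if and only if $K=o(\sqrt N)$. With bounded degrees and equal sample sizes, those for $S^A$ and $S^B$ hold for every $K=o(N)$. We also find the limiting distributions beyond the thresholds, which yields a corrected fast test.

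## 1 Introduction

Comparing several populations is a basic task in statistics. Given independent samples of sizes $n_1,\dots,n_K$ from distributions $F_1,\dots,F_K$, one tests
$$H_0:\ F_1=\cdots=F_K\qquad\text{against}\qquad H_1:\ F_i\ne F_j\ \text{ for some } i,j.$$
The observations may be high-dimensional or non-Euclidean, and $K$ may be much larger than each $n_i$. Two typical situations are the following.

- Perturbation screens: an observation is the expression profile of a cell, and each targeted gene defines a sample.
- Multi-site studies: an observation is an image or a questionnaire, and each clinic or school defines a sample.

Graph-based tests, which go back to Friedman and Rafsky [14], suit such data because they need only a similarity measure. Chen and Friedman [7] introduced a Mahalanobis statistic of edge counts for two samples, and Zhang et al. [21] extended it to $K$ samples. Song and Chen [19] added the between-sample counts and obtained chi-square limits for fixed $K$ and graphs with order $N$ edges.

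For two samples, the graph conditions have been weakened considerably. Zhu and Chen [22] reached much denser graphs. Wu, Cai, Chen and Zhou [20] require only that no eigenvalue of the doubly centered adjacency matrix, and no centered degree, dominate. Athreya et al. [1] characterized normality of the number of monochromatic edges under independent two-colorings. A growing number of colors is allowed in [2, 11], but only for this single count and for independent uniform colors. Kim [16] treats many samples with a kernel statistic. These results do not cover Mahalanobis statistics of a growing table of edge counts.

We determine when the chi-square calibration of these statistics survives as $K$ grows. The answer differs between the statistics, and it is sensitive to very small differences among the sample sizes. It includes tables in which almost every cell is empty, so that the individual counts are far from normal.

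## 2 The test statistics

Let $K\ge3$, $n_i\ge2$, $N=\sum_i n_i$, $p_i=n_i/N$ and $n=N/K$. Let $G$ be a simple graph on the $N$ pooled observations, with $|G|$ edges, adjacency matrix $A$, degrees $d_u$ and mean degree $\bar d$. Under the permutation null, the samples $I_1,\dots,I_K$ form a uniformly random partition of the nodes with $|I_i|=n_i$.

Write $R_{ij}$ for the number of edges joining $I_i$ to $I_j$. The statistics $S^W$, $S^B$ and $S^A$ of [19] have the form $(\mathbf R-\mathsf E\mathbf R)^T\Sigma^{-1}(\mathbf R-\mathsf E\mathbf R)$. Here $\mathbf R$ is, respectively, $(R_{ii})_i$, $(R_{ij})_{i<j}$, or the vector of all counts except $R_{(K-1)K}$. The covariance matrices are $\Sigma_W$, $\Sigma_B$ and $\Sigma_A$, and a generalized inverse is used when needed. Put $a=\operatorname{rank}\Sigma_A$ and $b=\operatorname{rank}\Sigma_B$.

We use $\|\cdot\|$ for the Euclidean or Frobenius norm. Let $A_2$ be the matrix with zero diagonal and off-diagonal entries
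$$(A_2)_{uv}=A_{uv}-\frac{d_u+d_v}{N-2}+\frac{2|G|}{(N-1)(N-2)}.$$
Its rows sum to zero. Define
$$\omega=\|A_2\|^2,\qquad D=A_2/\sqrt\omega,\qquad V=\sum_u(d_u-\bar d)^2,\qquad \alpha_u=(d_u-\bar d)/\sqrt V,$$
with $\alpha=0$ if $V=0$. Let $M_{ij}=\sum_{u\in I_i,\,v\in I_j}D_{uv}$.

**Theorem 2.1.** *We have $\omega>0$ unless $G$ or its complement is empty or a spanning star. If $\omega>0$, then $\Sigma_W$ and $\Sigma_B$ are invertible,*
$$b=K(K-1)/2,\qquad a=b+(K-1)\mathbf 1\{V>0\},$$
*and $S^A=L+Q$, where*
$$L=(N-1)\sum_i\frac1{n_i}\Big(\sum_{u\in I_i}\alpha_u\Big)^2,\qquad Q=\frac{N(N-3)}2\bigg(\sum_{i\ne j}\frac{M_{ij}^2}{n_in_j}+\sum_i\frac{M_{ii}^2}{n_i(n_i-1)}\bigg).$$

Appendix A contains the proof. The invertibility of $\Sigma_W$ was treated in [21], while that of $\Sigma_B$ and $\Sigma_A$ was checked only numerically in [19]. The two-sample form of the decomposition is due to Chu and Chen [8]. We assume $\omega>0$ from now on.

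## 3 Asymptotics and fast tests

We work in the *many-sample regime*:
$$n\to\infty,\qquad \varepsilon_0n\le n_i\le n/\varepsilon_0\quad\text{for all }i,$$
where $\varepsilon_0>0$ is fixed. The number $K$ may be bounded or not, so this contains the regime of [19]. We write $S\approx\chi^2_r$ if $\sup_x|\mathsf P(S\le x)-\mathsf P(\chi_r^2\le x)|\to0$.

The graph enters through
$$s_u=\sum_vD_{uv}^2,\qquad \beta=\sum_{u,v}D_{uv}^4,\qquad \gamma=\sum_us_u^2,\qquad \kappa=\operatorname{tr}(D^4),\qquad \tau=\sum_u\alpha_u^4.$$
These satisfy $\sum_us_u=1$ and $\max(\beta,1/N)\le\gamma\le\kappa\le\|D\|_{\rm op}^2\le 1$. The sample sizes enter through
$$\eta=K^{-2}\sum_ip_i^{-1}-1,$$
which is nonnegative, bounded, and zero exactly when the sizes are equal. With $\psi(x)=\min(|x|,Kx^2)$, put
$$\xi=\sum_{u\ne v}\psi\big((D^2)_{uv}\big),\qquad \nu=K^2\eta\Big(\gamma-\frac1N\Big)+\frac12K^2\eta^2\beta,\qquad \varrho=\frac V{V+K\omega}.$$
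Our two criteria are
$$\delta=K\gamma+\xi+\nu,\qquad \delta_W=\kappa+K\gamma+K^2\beta+K\varrho^2\tau.$$

**Theorem 3.1.** *Consider any sequence of graphs with $\tau\to0$, in the many-sample regime and under the permutation null.*

1. *If $\delta\to0$, then $S^A\approx\chi_a^2$ and $S^B\approx\chi_b^2$.*
2. *If $\delta_W\to0$, then $S^W\approx\chi_K^2$.*

For one part of the converse we ask that the sample sizes have bounded kurtosis:
$$K\sum_i(n_i-n)^4=O\Big(\Big\{\sum_i(n_i-n)^2\Big\}^2\Big).\tag{1}$$
Equal sizes satisfy (1).

**Theorem 3.2.** *In the setting of Theorem 3.1, let $K\to\infty$ and assume one of the following:*

- *(a) $K\max_us_u\to0$;*
- *(b) $|G|\ge\varepsilon_0N$, $\|A\|_{\rm op}=o(\sqrt N)$, and (1) holds.*

*Then*
$$S^A\approx\chi_a^2\iff S^B\approx\chi_b^2\iff\delta\to0.$$

The proofs for this section are in Appendix E, after preparations in Appendices B–D.

**Remark 3.3.** Condition (a) allows dense graphs. It holds if $d_{\max}\le N/3$ and $d_{\max}=o(|G|/K)$, since (2) in Appendix A then gives $\omega\asymp|G|$, and $\omega s_u=O(d_{\max})$. Condition (b) allows large hubs. Its graph assumptions hold for every $k$-MST (a union of $k$ successive minimum spanning trees) and every $k$-nearest-neighbor graph with $kd_{\max}=o(N)$. Indeed, these graphs can be oriented with out-degrees at most $k$, so $\|A\|_{\rm op}\le2\sqrt{kd_{\max}}$.

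**Remark 3.4.** For equal sizes, $\delta\le K\kappa$. For bounded $K$, the conditions of Theorem 3.1 reduce to $\kappa\to0$ and $\tau\to0$, which are equivalent to conditions (C1) and (C2) of [20]. That case is the multi-sample counterpart of their result. Our main contribution is the case $K\to\infty$.

Theorem 3.1 of [19] assumes that $|G|$ and $V$ are of order $N$, which we read as exact order, following the convention of [22]. It also assumes $\sum_e|A_e||B_e|=o(N^{3/2})$, where $A_e$ and $B_e$ are the one-step and two-step edge neighborhoods of $e$. This sum is at least $d_{\max}^3$. The next result therefore covers all of those graphs.

**Corollary 3.5.** *Suppose $|G|\asymp N$, $V\asymp N$ and $d_{\max}=o(\sqrt N)$. Let $q_{uv}$ be the number of common neighbors of $u$ and $v$. In the many-sample regime:*

1. *$S^W\approx\chi^2_K$ if and only if $K=o(\sqrt N)$. In that case $S^A\approx\chi_a^2$ and $S^B\approx\chi_b^2$ as well.*
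2. *Under (1), each of $S^A\approx\chi_a^2$ and $S^B\approx\chi_b^2$ holds if and only if*
$$K^2\eta=o(N)\qquad\text{and}\qquad\sum_{u\ne v}q_{uv}\min(1,q_{uv}/n)=o(N).$$

**Remark 3.6.** The assumption $n\to\infty$ cannot be dropped. Let $G$ be a perfect matching and let all $n_i$ equal a fixed $n$. Contracting each sample to a point gives the configuration model, which is simple with probability tending to $e^{-(n^2-1)/4}$ [3]. On that event all $R_{ii}$ vanish and all $R_{ij}$ are $0$ or $1$. Hence $S^W$ and $S^A=S^B=Q$ each have an atom whose mass stays away from zero.

Beyond the thresholds, a variance correction restores the calibration.

**Theorem 3.7.** *In the setting of Theorem 3.1, let $K\to\infty$.*

1. *If $|G|\ge\varepsilon_0N$ and $\sum_ud_u^2=O(N)$, then*
$$Z^W:=\frac{S^W-K}{\sqrt{2K+\sum_i1/\mathsf ER_{ii}}}\Rightarrow\mathcal N(0,1).$$
2. *If $K\max_us_u\to0$ and $K\kappa\to0$, then*
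$$Z^A:=\frac{S^A-a}{\sqrt{2a(1+\nu)}}\Rightarrow\mathcal N(0,1),\qquad Z^B:=\frac{S^B-b}{\sqrt{2b(1+\nu)}}\Rightarrow\mathcal N(0,1).$$

*The hypotheses of both parts hold if the degrees are bounded and $|G|\ge\varepsilon_0N$.*

The correction in part 1 parallels the one for Pearson's statistic in sparse multinomials [18]. Under the hypotheses of both parts, the following version of the Bonferroni test $SS$ of [19] has asymptotic size at most its nominal level.

> **Algorithm 1** (fast test for many samples).
>
> 1. From $G$ and the labels, compute $S^W$, $S^B$ and $\nu$.
> 2. Form $Z^W$ and $Z^B$, using $\mathsf ER_{ii}=|G|\,n_i(n_i-1)/\{N(N-1)\}$.
> 3. Report the $p$-value $\min[1,\,2\{1-\Phi(\max(Z^W,Z^B))\}]$, where $\Phi$ is the standard normal distribution function.

## 4 Examples

**Unequal sample sizes.** Take bounded degrees and $|G|\asymp V\asymp N$. Let half of the samples have size $n+h$ and half have size $n-h$. Then (1) holds, $\eta=h^2/(n^2-h^2)$, and the common-neighbor condition is automatic. Corollary 3.5 gives the exact range of each approximation.

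| Deviation $h$ | $S^W$ | $S^A$ and $S^B$ |
|---|---|---|
| $0$ | $K=o(N^{1/2})$ | every $K=o(N)$ |
| $1$ | $K=o(N^{1/2})$ | $K=o(N^{3/4})$ |
| of order $\sqrt n$ | $K=o(N^{1/2})$ | $K=o(N^{2/3})$ |
| $n/2$ | $K=o(N^{1/2})$ | $K=o(N^{1/2})$ |

If $K/\sqrt N\to\infty$, Theorem 3.7 shows that the chi-square test based on $S^W$ rejects a true null with probability tending to $1/2$, at any fixed nominal level. The uncorrected test $SS$ then has asymptotic size at least $1/2$.

**Denser graphs.** Place the nodes on a circle and join each to its $k=o(N)$ nearest nodes on either side. Take equal sizes and $K\to\infty$. Here $V=0$, $s_u=1/N$ and $\omega\sim2kN$. The eigenvalues $2\sum_{t\le k}\cos(2\pi jt/N)$ of $A$ are at most $2k$ in absolute value, and are at least $k$ for $1\le j\le N/(6k)$. Hence $\kappa\asymp k/N$ and $\delta=K\kappa$.

The approximations for $S^A$ and $S^B$ therefore hold if and only if $k=o(n)$. The one for $S^W$ holds as soon as $K^2=o(kN)$. Adding edges can thus repair the approximation for $S^W$ while destroying the other two.

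## 5 Discussion

The within-sample statistic needs large expected counts. The other two statistics tolerate almost empty tables, but react to unequal sample sizes and to pairs of nodes with many common neighbors. All the criteria can be computed from the graph and the sample sizes.

Necessity of $\delta\to0$ is proved only under (a) or (b). For $S^W$ we have an exact criterion only for the sparse graphs of Theorem 3.7. We do not treat rates of convergence or sample sizes of different orders, and we have not studied Algorithm 1 numerically.

## Appendix A. Proof of Theorem 2.1

For a finite-dimensional space $\mathcal U$ of centered random variables, let $S(\mathcal U)$ be the sum of squares of an orthonormal basis. This is the Mahalanobis statistic of any spanning family. It has mean $\dim\mathcal U$ and is additive over orthogonal sums.

The symmetric $N\times N$ matrices with zero diagonal split orthogonally into three spaces:

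- $\mathcal M_0$, the matrices with constant off-diagonal entries;
- $\mathcal M_1$, those with entries $x_u+x_v$, where $\sum_u x_u=0$;
- $\mathcal M_2$, those with zero row sums.

Write $c=c_0+c_1+c_2$ accordingly. If $c$ has row sums $r_u$ with mean $\bar r$, then
$$(c_0)_{uv}=\frac{\bar r}{N-1},\qquad (c_1)_{uv}=\frac{r_u+r_v-2\bar r}{N-2},\qquad \|c_0+c_1\|^2\le\frac{2\|r\|^2}{N-2}.\tag{2}$$
The three spaces are non-isomorphic, absolutely irreducible representations of the symmetric group, of dimensions $1$, $N-1$ and $N(N-3)/2$ [9]. For a uniform relabeling $\pi$ of the nodes, Schur orthogonality gives
$$\operatorname{Cov}\big(\langle c^\pi,h\rangle,\langle \tilde c^{\,\pi},\tilde h\rangle\big)=\sum_{j=1}^2\frac{\langle c_j,\tilde c_j\rangle\langle h_j,\tilde h_j\rangle}{\dim\mathcal M_j}.\tag{3}$$

Fix a partition into blocks of sizes $n_i$. Let $\mathcal H$ consist of the matrices whose off-diagonal entries depend only on the blocks. The linear combinations of the counts are the variables $\langle A^\pi,h\rangle$ with $h\in\mathcal H$. The three projections commute with permutations, so they preserve $\mathcal H$. Its components $\mathcal H_0$ and $\mathcal H_1$ have dimensions $1$ and $K-1$, and hence $\mathcal H_2$ has dimension $K(K-1)/2$.

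By (3), the span $\mathcal V$ of the centered counts has the stated dimension $a$, and
$$S^A=\sum_{j\in\{1,2\}:\,A_j\ne0}\dim\mathcal M_j\;\frac{\|P_{\mathcal H}A_j^\pi\|^2}{\|A_j\|^2}.$$
The projection $P_{\mathcal H}$ averages over pairs of blocks, so the two terms are $L$ and $Q$. In particular $\mathsf EQ=b$.

If $\omega>0$ and $\langle A^\pi,h\rangle$ has variance zero, then $h_2=0$. The block values of $h$ are then of the form $x_i+x_j$. If they vanish for all $i=j$, then $x=0$. The same holds if they vanish for all $i\ne j$, because $K\ge3$. So $\Sigma_B$ and $\Sigma_W$ are invertible.

Finally, $\omega=0$ means that $A_{uv}=x_u+x_v$ for some vector $x$ and all $u\ne v$. A constant $x$ gives the empty or complete graph. Otherwise $x$ takes exactly two values, which differ by one. They cannot both occur twice, since $A$ would have two entries differing by two. Hence $G$ or its complement is a spanning star. ∎

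## Appendix B. Tools

Below, $C$ denotes constants that do not depend on $N$, and $\sum^*$ is a sum over distinct indices. Let $g_u$ be the sample containing node $u$. Let $g'_1,\dots,g'_N$ be independent labels with law $p=(p_i)$. For an array $c$ on distinct $r$-tuples, $r\le4$, and a kernel $h$, put
$$U=\sum\nolimits^*c(u_1,\dots,u_r)\,h(g_{u_1},\dots,g_{u_r}).$$
A prime, as in $U'$, means that $g'$ replaces $g$. Moments of $h$ and the norm $\|h\|=(\mathsf Eh^2)^{1/2}$ refer to independent labels. The kernel is *degenerate* if integrating out any one argument gives zero. Let $\|c\|_*^2$ be the sum of the squared norms of all $2^r$ marginals of $c$, including $c$ itself and its total sum.

We use three published results.

**(CS)** [13] If every variable occurs in at least two of the functions $f_j$, then $\sum\prod_j|f_j|\le\prod_j\|f_j\|$. The same holds for integrals over a product probability measure if every variable occurs exactly twice.

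**(dJ)** [5; 10, Theorems 1.2 and 1.7] Take finitely many sums $U'$ with degenerate kernels and distinct orders, whose variances add up to $v+o(1)$. Suppose that each has fourth cumulant $o(1)$ and maximal influence $o(1)$. The influence of a node is the variance of the sum of the terms containing it. Then the total converges in law to $\mathcal N(0,v)$. This is the cited statement after passing to subsequences and discarding sums of vanishing variance.

**(McL)** [17] If $\zeta_{Ni}$ are martingale differences with $\mathsf E\max_i\zeta_{Ni}^2\to0$ and $\sum_i\zeta_{Ni}^2\to1$ in probability, then $\sum_i\zeta_{Ni}\Rightarrow\mathcal N(0,1)$.

**Lemma B.1.** *Let $h$ be degenerate. For $r=1$, the fourth cumulant of $U'$ is at most $3\sum_u c_u^4\,\mathsf Eh^4$ in absolute value. For $r=2$ and symmetric $c$ and $h$, the bound is*
$$C\Big[\operatorname{tr}(c^4)\|h\|^4+\sum_u(c^2)_{uu}^2\;\mathsf E\big(\mathsf E[h^2\mid g_1']\big)^2+\sum_{u,v}c_{uv}^4\,\mathsf Eh^4\Big].$$

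*Proof.* The first claim follows from additivity of cumulants. For $r=2$, only multigraphs with four edges and no vertex of degree one contribute to $\mathsf EU'^4$. The four-cycle, two adjacent double edges and the quadruple edge are bounded by the three displayed terms, in that order. Two disjoint double edges give $3(\mathsf EU'^2)^2$, with an error bounded by the second term. The only other case is a triangle with one doubled edge. By (CS), it is bounded by the geometric mean of the first and third terms. ∎

The next coupling follows an idea of Hájek [15]; see [4] for several classes. We need bounds that are uniform in $K$.

**Lemma B.2.** *There is a coupling in which the pairs $(g_u,g_u')$ are exchangeable and, for all $c$ and $h$,*
$$\mathsf E|U-U'|\le Cn^{-1/2}\|c\|_1\mathsf E|h|,\qquad \mathsf E(U-U')^2\le Cn^{-1/2}\|c\|_*^2\|h\|^2.\tag{4}$$
*If $h$ is degenerate, then*
$$\mathsf EU^2+\mathsf EU'^2\le C\big(\|c\|^2+N^{-1}\|c\|_*^2\big)\|h\|^2.\tag{5}$$

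*Proof.* Let $n_i'$ be the class sizes of $g'$. Remove $(n'_i-n_i)_+$ uniformly chosen nodes from each class $i$, and assign them uniformly to the vacancies in the other classes. By symmetry, the resulting $g$ is uniform and independent of $(n_i')$.

Given $g$, a node of $I_i$ has been changed with probability $\mathsf E(n_i-n_i')_+/n_i\le n_i^{-1/2}$. Given $g_1',\dots,g_r'$, one of these nodes with label $i$ is changed with probability at most $(r+\sqrt{n_i})/n_i$. Also, $(g_1,\dots,g_r)$ has bounded density with respect to $p^{\otimes r}$. Hence
$$\mathsf E|h(g_1,\dots,g_r)-h(g_1',\dots,g_r')|^m\le Cn^{-1/2}\,\mathsf E|h|^m,\qquad m=1,2.$$
This gives the first bound in (4).

Now expand the second moment of $U-U'$ or of $U$. Group the pairs of tuples by their coincidence pattern, which is a partial matching of coordinates. By exchangeability, the expectation of a term depends only on its pattern. The sum of $c(\mathbf u)c(\mathbf v)$ over pairs having at least a given set of coincidences is an inner product of two marginals. By inclusion–exclusion, the sum over an exact pattern is at most $C\|c\|_*^2$ in absolute value. The second bound in (4) follows by Cauchy–Schwarz.

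For (5), perfect matchings contribute at most $C\|c\|^2\|h\|^2$, and only these contribute to $\mathsf EU'^2$. In any other pattern, each tuple has a node that is absent from the other tuple. Choose one such node in each, and condition on the labels of the other nodes of the two tuples, of which there are at most six. The kernels become functions $f$ and $\tilde f$ of one label each, with $p$-mean zero. Their product has conditional expectation
$$\frac{(\sum_\Omega f)(\sum_\Omega\tilde f)-\sum_\Omega f\tilde f}{|\Omega|(|\Omega|-1)},$$
where $\Omega$ is the multiset of unused labels. We have $|\sum_\Omega f|\le6\max|f|\le C\sqrt K\|f\|$ and $|\sum_\Omega f\tilde f|\le N\|f\|\|\tilde f\|$. So the conditional expectation is at most $C\|f\|\|\tilde f\|/N$ in absolute value. Averaging gives $C\|h\|^2/N$. ∎

Functions of a uniform $m$-subset $I$, $m\le N/2$, split into orthogonal levels $j=0,\dots,m$, which are non-isomorphic irreducible representations [9, 12]. Level $j$ is spanned by the products $\prod_{t\le j}(\mathbf 1_{u_t\in I}-\mathbf 1_{v_t\in I})$ over $2j$ distinct nodes. Write $f^{(1)}$ for the level-one part of $f$. Projecting onto the sums $\sum_{u\in I}x_u$ with $\sum_ux_u=0$ gives
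$$\mathsf E(f^{(1)})^2=\frac{m(N-1)}{N(N-m)}\,\min_z\sum_u\big(\mathsf E[f\mid u\in I]-z\big)^2.\tag{6}$$

The first part of the next lemma is related to the inequalities for permutations in [6].

**Lemma B.3.** *Let $K\to\infty$, and let $f_i=f_i(I_i)$ be centered.*

1. *We have $\operatorname{Var}\sum_if_i\le C\sum_i\mathsf Ef_i^2$.*
2. *Suppose $\sum_i\mathsf Ef_i^2\to1$, $\max_i\mathsf Ef_i^2\le C/K$ and $\sum_i\mathsf E(f_i^{(1)})^2\to0$. Suppose also that $\sum_i\mathsf E[f_i^2;|f_i|>\epsilon]\to0$ for each $\epsilon>0$. Then $\sum_if_i\Rightarrow\mathcal N(0,1)$.*

*Proof.* Let $\Omega$ be a uniform $m'$-subset and $I$ a uniform $m$-subset of $\Omega$. Write $(m)_j$ for the falling factorial. A level-$j$ product has second moment $2^j(m)_j(N-m)_j/(N)_{2j}$. Its conditional mean given $\Omega$ is $(m)_j/(m')_j$ times the same product evaluated at $\Omega$. By Schur's lemma, conditioning on $\Omega$ keeps the levels orthogonal and multiplies second moments on level $j$ by
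$$\frac{(m)_j(N-m')_j}{(m')_j(N-m)_j}\le\rho^j,\qquad \rho=\frac{m(N-m')}{m'(N-m)}\le\frac m{m'}.$$
Taking $I=I_i$ and $\Omega$ equal to the complement of $I_j$ gives $|\operatorname{Corr}(f_i,f_j)|\le C/K$. This proves part 1.

For part 2, let $\epsilon_N\to0$ slowly. By part 1 we may discard the last $\lceil\epsilon_NK\rceil$ terms. For the others, take $\Omega=I_i\cup\dots\cup I_K$, so that $\rho\le C/(\epsilon_NK)$. Then
$$\sum_i\big\|\mathsf E[f_i\mid I_1,\dots,I_{i-1}]\big\|_{L^2}\le C\Big(\epsilon_N^{-1}\sum_i\mathsf E(f_i^{(1)})^2\Big)^{1/2}+\frac C{\epsilon_N\sqrt K}\to0.$$
The Lindeberg condition gives $\mathsf E\max_if_i^2\to0$. It also gives $\sum_if_i^2\to1$ in probability, because $\operatorname{Var}\sum_if_i^2\mathbf 1\{|f_i|\le\epsilon\}\le C\epsilon^2$ by part 1. Both properties persist after the conditional means are subtracted, so (McL) applies. ∎

## Appendix C. The within-sample terms

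Throughout this appendix $K\to\infty$. Let $X_i$ and $Y_i$ be the standardized versions of $\sum_{u\in I_i}\alpha_u$ and $M_{ii}$. The variable $X_i$ is omitted if $V=0$. These two sums have mean zero and variances
$$\frac{n_i(N-n_i)}{(N)_2},\qquad\frac{2(n_i)_2(N-n_i)_2}{(N)_4}.$$
Their covariances between samples $i\ne j$ are $-n_in_j/(N)_2$ and $2(n_i)_2(n_j)_2/(N)_4$, respectively. By (3), every $X_i$ is uncorrelated with every $Y_j$. Since
$$R_{ii}-\mathsf ER_{ii}=\frac{n_i-1}{N-2}\sqrt V\sum_{u\in I_i}\alpha_u+\frac{\sqrt\omega}2M_{ii},$$
the standardized count has the form
$$Z_i=X_i\sin\vartheta_i+Y_i\cos\vartheta_i,\qquad\sin^2\vartheta_i\le C\varrho.$$

For any angles $\vartheta_i$, the correlation matrix $\Gamma$ of $(Z_i)$ has off-diagonal entries $-x_ix_j+y_iy_j$ with $x_i^2+y_i^2\le C/K$. So $\Gamma-\mathrm{Id}$ has bounded trace norm. Diagonalizing $\Gamma$ gives
$$\mathsf E\Big|S\big(\operatorname{span}(Z_i)\big)-\sum_iZ_i^2\Big|\le C.\tag{7}$$

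Let $\phi_i(j)=(\mathbf 1_{j=i}-p_i)/\sqrt{p_i(1-p_i)}$, so that $\mathsf E\phi_i^4\le CK$. Put
$$X_i'=\sum_u\alpha_u\phi_i(g_u'),\qquad Y_i'=2^{-1/2}\sum\nolimits^*D_{uv}\phi_i(g_u')\phi_i(g_v').$$
Evaluated at $g$, these sums equal $(1+O(1/n))X_i$ and $(1+O(1/n))Y_i$. The proper marginals of $\alpha$ and $D$ vanish. So (4) gives $X_i-X_i'\to0$ and $Y_i-Y_i'\to0$ in $L^2$, uniformly in $i$.

By exchangeability, $\mathsf E[\phi_i(g_u')\phi_i(g_v')\mid I_i]$ is a fixed linear combination of $1$, $\mathbf 1_{u\in I_i}+\mathbf 1_{v\in I_i}$ and $\mathbf 1_{u,v\in I_i}$. The first two vanish when summed against $D$. Thus $\mathsf E[Y_i'\mid I_i]$ is a deterministic multiple of $Y_i$, with multiplier $\mathsf EY_iY_i'$. The same reasoning applies to $X_i'$, so
$$\mathsf E[X_i'\mid I_i]=(1+o(1))X_i,\qquad\mathsf E[Y_i'\mid I_i]=(1+o(1))Y_i.\tag{8}$$
Lemma B.1 gives
$$|\mathsf EX_i'^4-3|\le CK\tau,\qquad|\mathsf EY_i'^4-3|\le C(\kappa+K\gamma+K^2\beta).\tag{9}$$

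**Lemma C.1.** *If $\tau+\gamma+K\beta\to0$, then both $S^A-a$ and $S^B-b$ equal $Q-b+o_P(K)$.*

*Proof.* If $V=0$, then $a=b$ and $S^A=S^B=Q$. Assume $V>0$. By (8), (9) and Jensen's inequality, $\mathsf EX_i^4+\mathsf EY_i^4=o(K)$ uniformly in $i$. Lemma B.3(1) then gives
$$L=\sum_i(1-p_i)X_i^2=K+o_P(K),\qquad\sum_iZ_i^2=K+o_P(K)$$
for any choice of angles.

It remains to treat $S^A-S^B$. Let $A^*=\sum_{j=1}^2(\dim\mathcal M_j)A_j/\|A_j\|^2$. Take $f\in\mathcal H$ supported within the blocks, with $f_0=0$, and $h\in\mathcal H$ supported between the blocks. By (3),
$$\operatorname{Cov}\big(\langle A^{*\pi},f\rangle,\langle A^\pi,h\rangle\big)=\langle f_1,h_1\rangle+\langle f_2,h_2\rangle=\langle f,h\rangle=0.$$
The variables $\langle A^{*\pi},f\rangle$ form a $(K-1)$-dimensional subspace of $\mathcal V$. It is therefore the orthogonal complement of the between-sample counts, and its statistic is $S^A-S^B$.

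This subspace has codimension at most one in the span of the $K$ within-sample sums of $A^*$. After standardization, those sums are variables $Z_i$ for suitable angles. By (7), $S^A-S^B=K+o_P(K)$. ∎

**Lemma C.2.** *For the standardized counts, $\mathsf E\big((Z_i^2)^{(1)}\big)^2\le C(K\varrho^2\tau+\sqrt\kappa+K\gamma)$.*

*Proof.* Write $m=n_i$ and $Z_i=x\sum_{v\in I_i}\alpha_v+yM_{ii}$, where $x^2\le CK\varrho$ and $|y|\le CK$. Condition on $u\in I_i$ and put $J=I_i\setminus\{u\}$. On the other $N-1$ nodes define
$$\alpha^u_v=\alpha_v+\frac{\alpha_u}{N-1},\qquad D^u_{vw}=D_{vw}+\frac{D_{uv}+D_{uw}}{N-3}\quad(v\ne w).$$
The vector $\alpha^u$ and the rows of $D^u$ sum to zero, and
$$Z_i=x\frac{N-m}{N-1}\alpha_u+\sum_{v\in J}\Big(x\alpha_v^u+2y\frac{N-m-1}{N-3}D_{uv}\Big)+y\sum_{v\ne w\in J}D^u_{vw}.$$
The three terms are conditionally orthogonal. The last two have variances equal to their squared coefficient norms times factors $O(1/K)$ and $O(1/K^2)$, which do not depend on $u$. Moreover,
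$$\|\alpha^u\|^2=\|\alpha\|^2-\frac{N\alpha_u^2}{N-1},\qquad\sum_v\alpha_v^uD_{uv}=(D\alpha)_u,\qquad\|D^u\|^2=1-\frac{2(N-2)}{N-3}s_u.$$
Hence $\mathsf E[Z_i^2\mid u\in I_i]$ is a constant plus $O(K\varrho\alpha_u^2+\sqrt K|(D\alpha)_u|+Ks_u)$. Now apply (6) and $\|D\alpha\|^2\le\sqrt\kappa$. ∎

## Appendix D. The statistic $Q$

Again $K\to\infty$. Define
$$k(i,j)=\mathbf 1_{i=j}/p_i-1,\qquad\ell(i)=1/p_i-K,$$
and abbreviate $k_{uv}=k(g_u,g_v)$ and $\ell_u=\ell(g_u)$. Both kernels are degenerate and bounded by $CK$. They satisfy
$$k(i,i)=K-1+\ell(i),\qquad\sum_jp_jk(i,j)k(j,i')=k(i,i'),$$
$$\mathsf E|k|\le2,\qquad\|k\|^2=K-1,\qquad\mathsf Ek^4\le CK^3,\qquad\|\ell\|^2=K^2\eta.$$
Let $\Theta$ be the $\mathcal M_2$-component of the matrix with entries $D_{uv}^2$. Put
$$T_0=\frac1{2K}\sum\nolimits^*D_{uv}D_{wx}k_{uw}k_{vx},\qquad T_1=\sum_u\Big(s_u-\frac1N\Big)\ell_u,$$
$$T_2=\frac1{2K}\sum\nolimits^*\Theta_{uv}\ell_u\ell_v,\qquad T_3=\sum\nolimits^*(D^2)_{uv}k_{uv}.$$
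By (2), $\|\Theta\|^2=\beta-2(\gamma-1/N)/(N-2)-1/(N)_2$. Therefore
$$\nu\ \ge\ \operatorname{Var}T_1'+\operatorname{Var}T_2'=(1+o(1))\nu+o(1).\tag{10}$$
For $t\ge1$, let $\xi(t)=\sum^*\psi((D^2)_{uv}/t)$.

**Lemma D.1.** *Let $t=t_N\ge1$ satisfy $\xi(t)+\nu/t^2\le1$ and $K\gamma=O(t^2)$. If $K\beta\to0$, then*
$$(Q-b)/K=T_0'+T_1'+T_2'+T_3'+o_P(t).$$

*Proof.* Let $\tilde Q=\frac12\sum_{i,j}M_{ij}^2/(p_ip_j)$. Then
$$\tilde Q=\frac N{N-3}Q-\frac12\sum_i\frac{M_{ii}^2}{p_i^2(n_i-1)},$$
so $\mathsf E|Q-\tilde Q|\le CK/n$. Since the rows of $D$ sum to zero,
$$2\tilde Q=\sum_{u,v,w,x}D_{uv}D_{wx}k_{uw}k_{vx}.$$
Splitting by the size of $\{u,v\}\cap\{w,x\}$ gives
$$2\tilde Q=2KT_0+2\sum\nolimits^*D_{uv}D_{uw}(k_{uu}k_{vw}+k_{uv}k_{uw})+\sum\nolimits^*D_{uv}^2(k_{uu}k_{vv}+k_{uv}^2).$$
The two brackets equal $Kk_{vw}+h_3$ and $2b+K(\ell_u+\ell_v)+\ell_u\ell_v+h_2$, where
$$h_3=\ell_uk_{vw}+k_{uv}k_{uw}-k_{vw},\qquad h_2=k_{uv}^2-(K-1)-\ell_u-\ell_v.$$
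These kernels are degenerate, with $\|h_3\|^2\le CK^2(1+K\eta)$ and $\|h_2\|^2\le CK^3$. Also $\sum_u\ell_u=0$, so (2) gives $\sum^*(D_{uv}^2-\Theta_{uv})\ell_u\ell_v=O(K^2/N)$. Thus
$$\frac{\tilde Q-b}K=\sum_{j=0}^3T_j+\frac1K\sum\nolimits^*D_{uv}D_{uw}h_3+\frac1{2K}\sum\nolimits^*D_{uv}^2h_2+O(1/n).\tag{11}$$

Consider the arrays $D_{uv}D_{wx}$, $D_{uv}D_{uw}$, $D_{uv}^2$, $(D^2)_{uv}$ and $s_u$ on distinct indices, together with the scalar $1$. Each has norm at most one. Summing out one index of any of them gives a signed sum of at most two members of the list. For example,
$$\sum_{x\notin\{u,v,w\}}D_{uv}D_{wx}=-D_{uv}D_{uw}-D_{uv}D_{vw}.$$
So all these arrays have bounded $\|\cdot\|_*$. By (5), the two remainder sums in (11) have second moments at most
$$C(1+K\eta)\gamma\le C(\gamma+\nu/K+1/n)=o(t^2)\qquad\text{and}\qquad CK(\beta+1/N)=o(1).$$

By (4), $T_0-T_0'=o_P(1)$. For $j=1,2$ the proper marginals vanish, so $\mathsf E(T_j-T_j')^2\le Cn^{-1/2}\nu=o(t^2)$.

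For $T_3$, split the off-diagonal part of $D^2/t$ as $c+\tilde c$, where $\tilde c$ holds the entries exceeding $1/K$ in absolute value. Then $\|\tilde c\|_1\le1$ and $K\|c\|^2\le1$. The first bound in (4) handles $\tilde c$. The rows of $c+\tilde c$ sum to $-s_u/t$, so the vector of row sums of $c$ has $\ell^1$-norm at most $2$. By (2), $\|c_0+c_1\|^2\le C/N$ and $\|c_0+c_1\|_*\le C$. By (5), this part contributes a second moment $O(1/n)$ under either labeling. Finally, $\|c_2\|_*=\|c_2\|\le K^{-1/2}$, so the second bound in (4) handles $c_2$. Hence $T_3-T_3'=o_P(t)$. ∎

**Lemma D.2.** *If $\kappa+K\gamma^2+K\beta\to0$, then $\mathsf ET_0'^2\to1$, $\mathsf ET_0'^4\to3$, and the maximal influence in $T_0'$ tends to zero. In particular $T_0'\Rightarrow\mathcal N(0,1)$.*

*Proof.* The influence of $u$ is at most $Cs_u\le C\sqrt\gamma$. Expand $\mathsf E(2KT_0')^m$, for $m=2,4$, by coincidence patterns of the indices. A pattern with $r$ distinct vertices defines two loopless multigraphs with $2m$ edges each: $F$ from the factors $D$, and $H$ from the factors $k$. Each of the $m$ copies of the summand is a four-cycle whose edges alternate between $F$ and $H$.

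The pattern contributes $w(F)e(H)$. Here $w(F)$ is the sum of $\prod D$ over injective placements of the vertices, and $e(H)=\mathsf E\prod k$. By degeneracy we may assume that every vertex lies in at least two copies, so $4\le r\le2m$.

*Bound on $e(H)$.* Use $|k(i,j)|\le1+CK\mathbf 1_{i=j}$ and expand the product. A subgraph of $H$ contributes at most a constant times $K$ raised to its cycle rank. Cycle rank is monotone under adding edges. So if $H$ has $z$ components,
$$|e(H)|\le CK^{2m-r+z},\qquad z\le\lfloor r/2\rfloor.\tag{12}$$

*Bound on $w(F)$.* Suppose $F$ has a vertex of degree at least three. Fix its position and apply (CS) to the other vertices. The sum of $\prod|D|$ over all placements is then at most $\sum_us_u^{3/2}\le\sqrt\gamma$.

Otherwise $F$ is a union of cycles. The same bound applies to its non-injective placements, so $w(F)$ is a product of traces $\operatorname{tr}(D^j)$, up to $O(\sqrt\gamma)$. We have $\operatorname{tr}(D^2)=1$ and $|\operatorname{tr}(D^j)|\le\kappa^{1/4}$ for $j\ge3$. Hence $w(F)=1+o(1)$ if $F$ consists of $m$ disjoint double edges, and $w(F)=o(1)$ otherwise.

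*Patterns whose exponent in (12) is at most $m$.* These contribute $o(K^m)$ unless both $F$ and $H$ consist of $m$ disjoint double edges. In that case the copies coincide in couples, each couple can be aligned in four ways, and $e(H)=(K-1)^m$. There are $4$ such patterns for $m=2$ and $3\cdot4^2$ for $m=4$. They give the limits $1$ and $3$.

*The remaining patterns.* These have $m=4$. Either $(r,z)$ is $(6,3)$ or $(5,2)$ and the exponent is $5$, or $r=4$ and the exponent is at most $6$.

If $(r,z)=(6,3)$, each copy omits one component of $H$. If $r=5$, each copy omits one vertex. Nothing is omitted by more than two copies. So in every case the copies can be divided into two couples, each covering all $r$ vertices. Apply Cauchy–Schwarz to the two couples. The four $F$-edges of a couple have one of the following shapes.

| $r$ | Shape | Bound on $\sum\prod D_{uv}^2$ |
|---|---|---|
| 6 | two disjoint paths of length two | $\gamma^2$ |
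| 5 | a path of length four, or a double edge and a disjoint path of length two | $\beta\gamma$ |
| 4 | a four-cycle, or two disjoint double edges | $\beta^2$ |

For the path of length four we used $\sum_u(\sum_vD_{uv}^2s_v)^2\le\beta\gamma$. After division by $K^4$, these patterns contribute $O(K\gamma^2+K\beta\gamma+K^2\beta^2)=o(1)$. Normality follows from (dJ). ∎

**Lemma D.3.** *Let $j\in\{1,2\}$. If $K\max_us_u\to0$, then $T_j'$ has fourth cumulant $o(\operatorname{Var}T_j')$ and maximal influence $o(1)$. If (1) holds, then $\mathsf ET_j'^4\le C\nu^2$.*

*Proof.* The kernels $\ell$ and $\ell\otimes\ell/(2K)$ are bounded by $CK$. We have $|s_u-1/N|\le\max_vs_v$. Bounding absolute row sums by means of (2) gives $\|\Theta\|_{\rm op}\le C\max_vs_v$. So the influences are $O(K^2\max_vs_v^2)$. By Lemma B.1, the cumulant is at most this quantity times $C\operatorname{Var}T_j'$.

Since $\ell(i)=K(n-n_i)/n_i$, condition (1) gives $\mathsf E\ell^4\le C\|\ell\|^4$. The last claim then follows from Lemma B.1 and (10). ∎

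## Appendix E. Proofs of the results in Section 3

When $r\to\infty$, Pólya's theorem shows that $S\approx\chi_r^2$ is equivalent to $(S-r)/\sqrt{2r}\Rightarrow\mathcal N(0,1)$. Note that $2a\sim2b\sim K^2$ as $K\to\infty$.

### E.1 Proof of Theorem 3.1

By passing to subsequences, we may assume that $K$ is constant or tends to infinity, and that $V$ is always zero or always positive.

*Constant $K$.* Since $\kappa\le\gamma+\xi$, either hypothesis gives $\kappa\to0$. Choose an orthonormal basis $\varphi_1,\dots,\varphi_{K-1}$ of the centered functions in $L^2(p)$. These functions are bounded. Let $\zeta$ be the vector of the $a$ variables
$$\sum_u\alpha_u\varphi_i(g_u),\qquad(1+\mathbf 1_{i=j})^{-1/2}\sum\nolimits^*D_{uv}\varphi_i(g_u)\varphi_j(g_v)\quad(i\le j),$$
omitting the first group if $V=0$. They all belong to $\mathcal V$.

The vector $\zeta'$ has identity covariance. By Lemma B.1, the linear and quadratic parts of any fixed combination of its coordinates have fourth cumulants $O(\tau)$ and $O(\kappa)$. Their influences are $O(\sqrt\tau)$ and $O(\sqrt\gamma)$. So $\zeta'$ is asymptotically standard normal, by (dJ) and the Cramér–Wold device.

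By (4), $\zeta-\zeta'\to0$ in $L^2$. Thus $\operatorname{Cov}(\zeta)\to\mathrm{Id}$, and $\operatorname{Cov}(\zeta)^{-1/2}\zeta$ is an asymptotically standard normal orthonormal basis of $\mathcal V$. Each statistic is the squared norm of an orthogonal projection of this vector, of rank $K$, $b$ or $a$. The projections converge along subsequences, and the three limits follow.

*Part 1 for $K\to\infty$.* We have $\kappa\le\gamma+\xi\to0$ and $K\beta\le K\gamma\to0$. So Lemmas C.1, D.1 (with $t=1$) and D.2 apply. By (10), $T_1'$ and $T_2'$ tend to zero in $L^2$. Splitting the entries of $D^2$ at absolute value $1/K$ gives $\mathsf E|T_3'|\le2\xi+\sqrt{2\xi}\to0$. Hence $(S^A-a)/K$ and $(S^B-b)/K$ equal $T_0'+o_P(1)$, which is asymptotically standard normal.

*Part 2 for $K\to\infty$.* Take any sequence $i=i_N$, and pass to a subsequence on which $\vartheta_i$ converges. By (9), $X_i'\sin\vartheta_i$ and $Y_i'\cos\vartheta_i$ have fourth cumulants $O(\delta_W)$. Their influences are $O(\varrho\sqrt\tau+\sqrt\gamma)=o(1)$. By (dJ), each of them, and also their sum, is asymptotically normal.

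The fourth moments of the two variables converge to those of their limits, so their fourth powers are uniformly integrable. By (8) and the conditional Jensen inequality, so is $Z_i^4$. Also $Z_i\Rightarrow\mathcal N(0,1)$. Since $i_N$ was arbitrary, $\operatorname{Var}Z_i^2\to2$ uniformly in $i$, and the variables $f_i=(Z_i^2-1)/\sqrt{2K}$ satisfy the Lindeberg condition. Lemmas C.2 and B.3(2) give $\sum_if_i\Rightarrow\mathcal N(0,1)$. Now use (7). ∎

### E.2 Graphs with small spectral radius

**Lemma E.1.** *Suppose $|G|\ge\varepsilon_0N$ and $\|A\|_{\rm op}=o(\sqrt N)$. Put $\Delta=D^2-A^2/\omega$. Then*
$$\omega\sim2|G|,\qquad\beta=O(1/|G|),\qquad\kappa\to0,\qquad\gamma\sim\|d\|^2/\omega^2,\qquad\|\Delta\|^2=o(\gamma).$$
*Moreover, uniformly in $t\ge1$,*
$$K\gamma\le Ct^2\xi(t)+o(1).\tag{13}$$

*Proof.* We have $\|d\|^2\le N\|A\|^2_{\rm op}=o(N^2)$. By (2), $\|A-A_2\|^2\le C\|d\|^2/N=o(N)$. This gives $\omega\sim2|G|$ and $\|D\|_{\rm op}\to0$. The entries of $A_2$ are bounded, which gives the bound on $\beta$. Further,
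$$\|A_2^2-A^2\|\le\big(2\|A\|_{\rm op}+\|A-A_2\|\big)\|A-A_2\|=o(\|d\|).$$
The diagonal of $A^2$ is $d$, so the claims on $\gamma$ and $\Delta$ follow.

The $q_{uv}=(A^2)_{uv}$ are nonnegative integers, and $K\le\omega$ for large $N$. Hence $\psi(q_{uv}/(\omega t))\ge Kq_{uv}/(\omega t)^2$. Since $\psi(x+y)\le4\psi(x)+4\psi(y)$,
$$\frac{K(\|d\|^2-2|G|)}{\omega^2t^2}\le\sum\nolimits^*\psi\Big(\frac{q_{uv}}{\omega t}\Big)\le4\xi(t)+\frac{4K\|\Delta\|^2}{t^2}.$$
As $K|G|/\omega^2\to0$, this proves (13). ∎

### E.3 Proof of Theorem 3.2

Sufficiency is Theorem 3.1. Assume that $S^A\approx\chi_a^2$ or $S^B\approx\chi_b^2$. The variables $L$ and $S^A-S^B$ are nonnegative with means at most $K$, so $(Q-b)/K$ is tight. Comparing variances would not be enough, because rare large terms can inflate a variance without changing the limit. We separate those terms from the rest.

*Step 1: choice of scale.* Let $\sigma$ be the least $t\ge1$ with $\xi(t)+\nu/t^2\le1$. Put $\theta_N=\xi(\sigma)+\nu/\sigma^2$, which equals one whenever $\sigma>1$. Let $c_{uv}=(D^2)_{uv}/\sigma$ for $u\ne v$. In both cases (a) and (b), inequality (13) holds and
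$$K\beta\to0,\qquad K\gamma=O(\sigma^2),\qquad\sum\nolimits^*|c_{uv}|\,\mathbf 1\{c_{uv}<-1/K\}\to0.\tag{14}$$
Under (a), this is because $\beta$, $\gamma$ and all $|(D^2)_{uv}|$ are at most $\max_us_u$. Under (b), it follows from Lemma E.1. For the last sum, note that $A^2$ has nonnegative entries, so the sum is at most $K\|\Delta\|^2/\sigma^2=o(1)$.

It suffices to prove $\theta_N\to0$. Then $\sigma=1$ eventually, and (13) gives $\delta\to0$. Suppose instead that, along a subsequence, $\theta_N\to\theta>0$ and $\sigma\to\sigma_\infty\in[1,\infty]$.

*Step 2: truncation.* For integers $m\ge1$, define
$$P_m=\frac{T_1'+T_2'}\sigma+\sum\nolimits^*c_{uv}\mathbf 1\{-1\le Kc_{uv}\le m\}\,k(g_u',g_v'),$$
$$J_m=\sum\nolimits^*c_{uv}\mathbf 1\{Kc_{uv}>m\}\,\{k(g_u',g_v')+1\},\qquad\mu_m=\mathsf EJ_m\le1.$$
The variable $\Lambda=P_m+J_m-\mu_m$ does not depend on $m$. By Lemma D.1 and (14),
$$(Q-b)/K=T_0'+\sigma\Lambda+o_P(\sigma).\tag{15}$$
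We record four facts.

1. We have $0\le J_m\le J_1$ and $\mathsf P(J_m>0)\le C/m$. Indeed, at most $K/m$ entries exceed $m/K$, and two labels agree with probability at most $C/K$.
2. For fixed $m$, $\mathsf EP_m^4$ is bounded. Lemma D.3 handles $T_1'$ and $T_2'$. Lemma B.1 bounds the fourth moment of the last sum by $Cm^2$, since $\mathsf E[k^2\mid g_1']\le CK$ and the squared coefficients add up to at most $m/K$.
3. We have $\mathsf EP_m=0$ and $\mathsf E[T_0'P_m]=0$, since the sums are degenerate and of different orders. Also $\mathsf ET_0'^2\le C$ by (5).
4. We have $\mathsf EP_m^2+\mu_m\ge\theta-o(1)$. To see this, note that the kernels $\ell\otimes\ell$ and $k$ have correlation $(K-1)^{-1/2}$ when $\eta>0$. So the variances of the parts of $P_m$ add, up to a factor $1+o(1)$. The first two parts contribute $\nu/\sigma^2-o(1)$ by (10). An entry kept in $P_m$ contributes $2(K-1)c_{uv}^2\ge\psi(c_{uv})$. An entry of $J_m$ contributes $\psi(c_{uv})$ to $\mu_m$. The other entries are negligible by (14).

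Pass to a further subsequence along which $(T_0',(P_m,J_m,\mu_m)_{m\ge1})$ converges in law, and keep the same symbols for the limits. Fact 1 persists by the portmanteau theorem. Facts 3 and 4 persist by uniform integrability, which follows from fact 2.

*Step 3: the limit $\Lambda$ is zero.* If $\sigma_\infty=\infty$, divide (15) by $\sigma$ and use tightness.

Suppose $\sigma_\infty<\infty$. Then $K\gamma$ and $\xi\le\sigma^2\xi(\sigma)$ are bounded. Since $|(D^2)_{uv}|\le\sqrt\gamma$,
$$\kappa\le\gamma+\xi\max(1/K,\sqrt\gamma)\to0.$$
By Lemma D.2, the limit $T_0'$ is standard normal. By Lemma C.1, (15) and the assumed chi-square approximation, so is $T_0'+\sigma_\infty\Lambda$. Hence $\Lambda\in L^2$, and so $J_1=\Lambda-P_1+\mu_1\in L^2$. Fact 1 and dominated convergence give $J_m\to0$ in $L^2$ as $m\to\infty$.

By fact 3, $\mathsf E[T_0'\Lambda]=\mathsf E[T_0'J_m]$ for every $m$, so this expectation is zero. Comparing the second moments of the two standard normal variables gives $1=1+\sigma_\infty^2\mathsf E\Lambda^2$. Thus $\Lambda=0$.

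*Step 4: contradiction.* In the limit we now have $J_m=\mu_m-P_m$. So $J_1\in L^2$ and $\mathsf EJ_m=\mu_m$. As before, $J_m\to0$ in $L^2$. Hence $\mu_m\to0$ and $\mathsf EP_m^2\to0$, which contradicts fact 4. ∎

### E.4 Proof of Theorem 3.7

*Part 1.* Here $|G|\asymp N$, $d_{\max}=O(\sqrt N)$ and
$$\|A\|_{\rm op}^4\le\operatorname{tr}(A^4)\le d_{\max}\|d\|^2=O(N^{3/2}).\tag{16}$$
Lemma E.1 gives $\kappa\to0$, $\beta\le\gamma=O(1/N)$ and $\varrho=O(1/K)$. So the bound in Lemma C.2 tends to zero.

Put $\lambda=N/K^2$ and $\lambda_i=\mathsf ER_{ii}\asymp\lambda$. Along subsequences with $\lambda\to\infty$, we have $\delta_W\to0$ and $\sum_i1/\lambda_i=o(K)$, so Theorem 3.1 applies. We may therefore assume that $\lambda$ is bounded.

The factorial moment $\mathsf E(R_{ii})_r$ is a sum over ordered $r$-tuples of distinct edges. Tuples of disjoint edges contribute $(1+o(1))\lambda_i^r$. For fixed $j\ge3$, the number of connected subgraphs on $j$ nodes is $O(\|d\|^2d_{\max}^{j-3})=O(N^{(j-1)/2})$. The expected number inside $I_i$ is therefore $O(\lambda^{(j-1)/2}/K)=O(\lambda/K)$. Every tuple that is not disjoint has such a component, and its other components contribute bounded factors. Thus, for each fixed $r\ge1$,
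$$\mathsf E(R_{ii})_r=\lambda_i^r+o(\lambda)\qquad\text{uniformly in }i.$$

The central moments of $R_{ii}$ therefore equal those of a Poisson variable with mean $\lambda_i$, up to $o(\lambda)$. It follows that
$$\operatorname{Var}Z_i^2=(1+o(1))(2+1/\lambda_i)\asymp1/\lambda,\qquad\mathsf EZ_i^8=O(\lambda^{-3}).$$
Let $f_i=(Z_i^2-1)/(2K+\sum_j1/\lambda_j)^{1/2}$. Then $\sum_i\mathsf Ef_i^4=O(1/(K\lambda))=O(1/n)$, so the Lindeberg condition holds. Lemma B.3(2) and (7) finish the proof.

*Part 2.* We have $\xi\le K\kappa\to0$ and $K\beta\le K\gamma\to0$. Apply Lemma C.1, and Lemma D.1 with $t^2=2(1+\nu)$. As in E.1, $T_3'=o_P(1)$. Hence $Z^A$ and $Z^B$ both equal
$$\frac{T_0'+T_1'+T_2'}{\sqrt{1+\nu}}+o_P(1).$$
The three sums have orders $4$, $1$ and $2$. By (10) and Lemmas D.2 and D.3, the hypotheses of (dJ) hold with $v=1$.

Finally, suppose that the degrees are bounded and $|G|\ge\varepsilon_0N$. Then (2) gives $\|A_2\|_{\rm op}=O(1)$ and $\omega\asymp N$. So $\max_us_u$ and $\kappa$ are at most $\|D\|_{\rm op}^2=O(1/N)$, and both parts apply. ∎

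### E.5 Proof of Corollary 3.5

We have $\tau\le d_{\max}^2/V\to0$ and $\|d\|^2=O(N)$. By (16), Lemma E.1 applies. It gives $\kappa=O(N^{-1/2})$, $\beta\le\gamma=O(1/N)$, $\varrho=O(1/K)$ and
$$\gamma-\frac1N=\frac V{4|G|^2}+o\Big(\frac1N\Big)\asymp\frac1N.$$
Hence $\nu\asymp K^2\eta/N$.

If $K=o(\sqrt N)$, then $\delta\le K\kappa+\nu\to0$ and $\delta_W\to0$, so all three approximations hold. Otherwise $K^{-1}\sum_i1/\mathsf ER_{ii}$ stays away from zero along a subsequence. Theorem 3.7(1) then rules out $S^W\approx\chi_K^2$. This proves part 1.

For part 2, note that $K\gamma\to0$ and $\sum^*\psi(\Delta_{uv})\le K\|\Delta\|^2\to0$. So $\xi\to0$ if and only if $\sum^*\psi(q_{uv}/\omega)\to0$. Since $\omega\asymp N$, this is the stated common-neighbor condition. The two displayed conditions are thus equivalent to $\delta\to0$.

Sufficiency follows from Theorem 3.1. For necessity, apply Theorem 3.2(b) along subsequences with $K\to\infty$. Along subsequences with bounded $K$, we have already shown that $\delta\to0$. ∎
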